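# Row Matching for Three or More High-dimensional Datasets: A Sharp Rate and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common and distinctive pattern analysis pairs the variables of two datasets by permuting the rows of their coefficient matrices. How to do this for more datasets was left open. This article considers $K$ coefficient matrices with $p$ rows and rank $r$, where $K$ and $r$ are fixed and every row has leverage $O(1/p)$. For $r\ge3$, every joint soft matching of the rows can be replaced by permutations that change all cross-products by only $O(p^{-2/r})$. This yields a deterministic polynomial-time method with the same additive accuracy for efficiently computable Lipschitz criteria. For $K\ge3$, $r\ge3$ and a sufficiently large leverage constant, the rate is sharp, and improving its exponent for the squared Frobenius criterion is NP-hard. For that criterion in a Gaussian factor model with $n=p$ samples and $K\ge3$, the minimax regret has order $n^{-1/2}$ at every fixed rank. Polynomial-time methods attain it for $r\le4$, but not for $r\ge5$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proofs also give the sharp worst-case gap between the Monge and Kantorovich values of smooth multi-marginal transport between bounded $p$-point clouds in dimension at least three.

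## 1. Introduction

Genomic and imaging studies commonly record three or more types of measurements on the same subjects. The variables of different types, such as methylation probes and genes, seldom have a natural one-to-one correspondence. One must be chosen before their loading patterns can be compared.

The common and distinctive pattern analysis (CDPA) of Shu and Qu [1] makes this choice for two datasets. It permutes the rows of one coefficient matrix so as to minimize the Frobenius distance between the two column spaces. Theorem 3 of [1] bounds the loss caused by estimating the matrices. It concerns the exact optimizer, which is replaced in practice by a heuristic. That article notes that other subspace distances seem harder to minimize, and identifies row matching as an obstacle to a multi-set CDPA. A multi-set decomposition of the latent factors has since been developed [2].

Existing work on matching many datasets includes iterative methods [3] and recovery thresholds for planted Gaussian models [4, 5]. For arbitrary rows, the natural relaxation is multi-marginal optimal transport, which replaces the permutations by a joint distribution on tuples of rows. With two marginals, Birkhoff's theorem makes this relaxation exact for linear objectives. With three it can fail, even for three points [6]. Exact three-set assignment is NP-hard in the plane [7, 8], although the relaxed barycenter problem is solvable in polynomial time in fixed dimension [9]. These results leave open how large the gap can be as the number of points grows, and what accuracy an efficient method can reach.

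This article answers both questions for fixed $K\ge3$, fixed rank $r\ge3$ and rows of leverage $O(1/p)$. The worst-case gap has order $p^{-2/r}$. This accuracy is attainable in polynomial time, and no better exponent is attainable unless $\mathrm P=\mathrm{NP}$. The exponent $2/r$ is familiar from the sampling error of empirical transport costs [10, 11]. Here it arises with all points known exactly.

Three difficulties must be handled:

1. Moving a row to a nearby row costs $p^{-1/r}$ to first order, so first-order errors have to cancel.
2. A soft matching lives in dimension $Kr$, whereas the exponent should involve only $r$.
3. A general criterion needs one matching that preserves all cross-products together, and the set of matchings is not convex.

The first is handled by Minty's change of variables [12], used in optimal transport in [13, 14]. For the second, $K$ projections are quantized simultaneously by iterated rounding in the style of Beck and Fiala [15]. This extends equal-weight quantization of a single measure [16]. For the third, the matching is assembled from blocks of geometrically decreasing size.

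Section 2 defines the matching criteria. Section 3 presents the rounding theorem, the method, the lower bounds and the consequences for estimation. Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Preliminaries

Let $\mathbf B_1,\dots,\mathbf B_K\in\mathbb R^{p\times r}$ be coefficient matrices of rank $r$, padded with zero rows if necessary. Let the columns of $\mathbf Q_k$ be an orthonormal basis of $\operatorname{colsp}(\mathbf B_k)$, and let $x_{ki}\in\mathbb R^r$ be the $i$-th row of $\sqrt p\,\mathbf Q_k$.

**Assumption 1.** There is a constant $\kappa$ such that $\|x_{ki}\|\le\kappa$ for all $k$ and $i$.

In other words, every row has leverage at most $\kappa^2/p$. This follows from the loading conditions in Assumption 1 of [1] when the datasets have comparable dimensions.

**Notation.** Write $[p]=\{1,\dots,p\}$ and $a\wedge b=\min(a,b)$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\sigma_j(\cdot)$ denote the Euclidean or spectral norm, the Frobenius norm and the $j$-th largest singular value. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on $K,r,\kappa$, the criterion and the dimension $m$ below, all of which are fixed. Define

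$$
\psi_p=\begin{cases}p^{-2/r},&r\ge3,\\ p^{-1}\log^2(2p),&r\le2.\end{cases}
$$

### 2.1. Matchings and soft matchings

A *soft matching* is a probability distribution $\gamma$ on $[p]^K$ whose $K$ marginals are uniform. A *matching* is a tuple $\pi=(\pi_1,\dots,\pi_K)$ of permutations of $[p]$. It is identified with the uniform distribution on the $p$ tuples $(\pi_1(i),\dots,\pi_K(i))$.

For $t\in[p]^K$ put $x_t=(x_{1t_1},\dots,x_{Kt_K})$, and for a map $f$ put $f(\gamma)=\sum_t\gamma_tf(x_t)$. The *cross-products* of $\gamma$ are

$$
\mathbf\Theta_{kl}(\gamma)=\sum_t\gamma_t\,x_{kt_k}x_{lt_l}^\top,\qquad k<l.
$$

For a matching with permutation matrices $\mathbf P_k$, this equals $(\mathbf P_k\mathbf Q_k)^\top\mathbf P_l\mathbf Q_l$. Its singular values are the cosines of the principal angles between the two matched column spaces.

### 2.2. Matching criteria

A function $F$ of $(\mathbf\Theta_{kl})_{k<l}$ is a *regular criterion* if it is invariant under changes of the orthonormal bases, is Lipschitz on bounded sets, and can be evaluated at rational points to inverse-polynomial precision in polynomial time. Write $F(\gamma)$ for its value at the cross-products of $\gamma$. Set

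$$
F^{\rm soft}=\min_\gamma F(\gamma),\qquad F^{\rm perm}=\min_\pi F(\pi),\qquad R(\pi)=F(\pi)-F^{\rm perm}.
$$

The *regret* $R(\pi)$ is the multi-set version of the loss bounded in Theorem 3 of [1].

The main examples are

$$
F_h=\sum_{k<l}\sum_{j=1}^r h\big(\sigma_j(\mathbf\Theta_{kl})\wedge1\big),\qquad
h(\cos\theta)\in\big\{\sin^2\theta,\ \ \theta^2,\ \ (-\log\cos^2\theta)\wedge M\big\},\tag{1}
$$

where $M\ge1$ is a fixed integer. Up to constant factors, these are the sums of squared Frobenius, geodesic and truncated Martin distances. The first is called the *Frobenius criterion*. Sums of squared Asimov or gap distances are also regular, whether they are defined by the smallest or by the largest principal angle.

## 3. Multi-set Row Matching

### 3.1. From soft matchings to permutations

The first result applies to arbitrary bounded points and to nonlinear statistics. Let $\mathcal B$ be the centered ball of radius $\kappa$ in $\mathbb R^r$. Call $f:\mathcal B^K\to\mathbb R^m$ *$L$-smooth* if $f$ and its Jacobian have norm at most $L$ and the Jacobian is $L$-Lipschitz.

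**Theorem 1.** *Let $x_{ki}\in\mathcal B$ for $k\in[K]$ and $i\in[p]$, and let $f$ be $L$-smooth. For every soft matching $\gamma$ there is a matching $\pi$ such that*

$$
\|f(\pi)-f(\gamma)\|\le CL\psi_p,
$$

*where $C$ depends only on $K,r,m,\kappa$. If $f$ is a fixed polynomial map with rational coefficients, and the points and $\gamma$ are rational, then $\pi$ can be found in deterministic polynomial time.*

For a scalar cost, the minima over matchings and over soft matchings are the Monge and Kantorovich values. In that case the proof also tracks the dependence on $K$.

**Corollary 1.** *Let $r\ge3$, let all $x_{ki}\in\mathcal B$, and let $f:\mathcal B^K\to\mathbb R$ be $L$-smooth. Then*

$$
0\le\min_\pi f(\pi)-\min_\gamma f(\gamma)\le C_{r,\kappa}\,LK\,(K/p)^{2/r}.
$$

*For each fixed $K\ge3$ and $r\ge3$, there are point sets for which the gap has order $p^{-2/r}$ with $f(x_1,\dots,x_K)=\sum_{k<l}\|x_k-x_l\|^2$.*

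### 3.2. Row matching of coefficient matrices

Apply Theorem 1 to the map that lists the $m=\binom K2r^2$ entries of the matrices $x_kx_l^\top$, $k<l$. This gives the following method.

> **Algorithm 1. Multi-set row matching**
>
> **Input:** rational approximations or estimates $\widehat{\mathbf Q}_1,\dots,\widehat{\mathbf Q}_K$.
>
> 1. Project each row of $\sqrt p\,\widehat{\mathbf Q}_k$ onto $\mathcal B$, and replace it by a rational point of $\mathcal B$ within distance $1/p$. Use these points below.
> 2. Cover $[-\kappa^2,\kappa^2]^m$ by a grid of cubes of side $1/p$. For each cube, use linear programming to find a soft matching whose cross-products lie in it, if one exists.
> 3. Convert each soft matching found into a matching by Theorem 1.
> 4. Evaluate $F$ at each of these matchings to precision $1/p$.
>
> **Output:** the matching $\hat\pi$ with the smallest computed value.

**Theorem 2.** *Fix $K,r,\kappa$ and a regular criterion $F$, and suppose that Assumption 1 holds. Let $\delta=\max_k\min_{\mathbf O}\|\widehat{\mathbf Q}_k-\mathbf Q_k\mathbf O\|_F$, where $\mathbf O$ ranges over orthogonal matrices. Algorithm 1 runs in deterministic polynomial time, and*

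$$
R(\hat\pi)\le F(\hat\pi)-F^{\rm soft}\le C(\delta+\psi_p).
$$

If rational matrices $\mathbf B_k$ are given, their bases can be computed with $\delta\le1/p$, so the regret is $O(\psi_p)$.

**Remark 1.** For $K=2$, a soft matching is a scaled doubly stochastic matrix. Lemma A4 then allows $\psi_p$ to be replaced by $p^{-1}\log(2p)$ in Theorems 1 and 2, at every fixed rank. This case rests on a known technique for budgeted matchings [17].

### 3.3. Lower bounds

With a third dataset, the exponent must depend on the rank.

**Theorem 3.** *Fix $K\ge3$, $r\ge3$, $\kappa\ge4^r$ and any of the three criteria in (1).*

*(i) For all sufficiently large $p$, there are coefficient matrices satisfying Assumption 1 with $F^{\rm perm}-F^{\rm soft}\ge cp^{-2/r}$.*

*(ii) Let $\epsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has regret $O(p^{-2/r-\epsilon})$ on all rational coefficient matrices satisfying Assumption 1.*

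*(iii) There is a constant $A$ such that, under the exponential time hypothesis [18], no such algorithm has regret $O(p^{-2/r}(\log p)^{-A})$.*

Part (i) shows that the rate in Theorem 1 is sharp, even for bilinear $f$. Parts (ii) and (iii) cover all algorithms, whether or not they use soft matchings.

### 3.4. Estimation

Theorem 2 can be combined with any estimator of the column spaces. To compare its two error terms, consider the factor model

$$
\mathbf Y_k=\sqrt p\,\mathbf Q_k\mathbf W+\mathbf E_k\in\mathbb R^{p\times n},\qquad k\in[K],\tag{2}
$$

where $\mathbf W\in\mathbb R^{r\times n}$ and the $\mathbf E_k$ have independent standard Gaussian entries. The *maximal risk* of an estimator $\hat\pi$ is the supremum of $\mathbb E R(\hat\pi)$ over all $\mathbf Q_k$ satisfying Assumption 1. A polynomial-time estimator may be randomized, and reads the data rounded to polynomially many binary digits.

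**Theorem 4.** *Consider model (2) with the Frobenius criterion, fixed $K\ge3$ and $r\ge1$, fixed $\kappa\ge4^r$, and $r\le n\le p$.*

*(i) Some estimator has maximal risk at most $Cn^{-1/2}$. If $2r$ divides $p$, every estimator has maximal risk at least $cn^{-1/2}$.*

*(ii) Some polynomial-time estimator has maximal risk at most $C(n^{-1/2}+\psi_p)$.*

*(iii) Let $r\ge3$ and $\epsilon>0$, and let $n=n(p)$ be computable in time polynomial in $p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time estimator has maximal risk $O(p^{-2/r-\epsilon})$.*

**Remark 2.** Take $n=p$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The optimal exponent of $1/n$ is $1/2$ without computational restrictions, and $(1/2)\wedge(2/r)$ in polynomial time. Efficient matching thus attains the minimax rate exactly when there are at most four common factors. By Remark 1, two datasets can be matched efficiently at rate $n^{-1/2}$ for every fixed rank.

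## 4. Discussion

For a fixed number of datasets, fixed rank at least three and bounded normalized loadings, these results determine the relaxation gap and the best polynomial-time exponent of multi-set row matching. Theorem 1 also applies to smooth nonlinear features of the loadings, with an exponent that does not depend on the fixed number of features.

The guarantees concern the value of the criterion. Recovering the matching itself would require an identifiability condition. The lower bounds are worst-case statements, and sharpness of $\psi_p$ is not claimed for $r\le2$. Algorithm 1 solves $p^{O(K^2r^2)}$ linear programs, so it establishes what is attainable and is not meant for direct use on large data. No numerical study is reported.

Two extensions are natural. One is to let $K$ or $r$ grow with $p$. The other is to find a practical method with the same accuracy, for which Lemma A2 is a possible building block.

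## Appendix A: Theoretical Proofs

### A.1. Proof of Theorem 1 and the upper bound in Corollary 1

By scaling, take $L=1$. For an integer $q\ge1$, put $\rho_q=(K/q)^{2/r}$ if $r\ge3$, and $\rho_q=K^2q^{-1}\log(2q)$ if $r\le2$.

**Lemma A1.** *Let $\gamma$ be a distribution with finite support $T$, and let $z_k:T\to[0,1)^r$ for $k\in[K]$. There are $t^1,\dots,t^q\in T$, not necessarily distinct, with the following property. For each $k$, some joint distribution $w_k$ on $[q]\times T$, with uniform first marginal and second marginal $\gamma$, satisfies*

$$
\sum_{a,t}w_k(a,t)\,\|z_k(t^a)-z_k(t)\|^2\le C_r\rho_q.
$$

*Proof.* Let $J=\max\{0,\lfloor r^{-1}\log_2(q/K)\rfloor\}$. A cube of level $j$ is one of the $2^{jr}$ dyadic cubes of side $2^{-j}$.

Start with the vector $\nu=q\gamma$. For $j=J,J-1,\dots,0$, replace $\nu$ by a vertex of the polytope of vectors $\nu'$ satisfying

$$
\lfloor\nu_t\rfloor\le\nu'_t\le\lceil\nu_t\rceil,\qquad \nu'(z_k^{-1}U)=\nu(z_k^{-1}U)
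$$

for all $t\in T$, all $k$ and all cubes $U$ of level $j$. There are at most $K2^{jr}$ equations, so the vertex has at most that many non-integer entries. At $j=0$ the only equation says that the entries sum to $q$. There is then at most one non-integer entry, and hence none. The final vector gives the multiplicities of $t^1,\dots,t^q$.

Masses at level $j$ are preserved through step $j$. Afterwards at most $K2^{jr}$ entries change, each by at most one in total. The final vector therefore satisfies, for every $k$,

$$
\sum_{U\text{ of level }j}\big|q^{-1}\nu(z_k^{-1}U)-\gamma(z_k^{-1}U)\big|\le K2^{jr}/q.\tag{A1}
$$

Construct $w_k$ by the usual dyadic procedure. Pair as much mass as possible inside each cube of level $J$, then inside each cube of level $J-1$, and so on. The mass left after level $j$ is bounded by (A1). The total squared distance is thus at most

$$
r4^{-J}+\sum_{j=1}^J r4^{1-j}\,\frac{K2^{jr}}q\le C_r\rho_q.\qquad\square
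$$

A *$q$-block* is a tuple $D=(D_1,\dots,D_K)$ of nonnegative $q\times p$ matrices with row sums $1$ and column sums $q/p$. It defines the soft matching

$$
\gamma^D_t=\frac1q\sum_{a=1}^q\prod_{k=1}^KD_k(a,t_k).
$$

Its *value* $f(\gamma^D)$ lies in the convex set $\mathcal K=\{f(\gamma):\gamma\text{ is a soft matching}\}$.

**Lemma A2.** *For every $u\in\mathbb R^m$ and $q\ge1$, there is a $q$-block with entries in $p^{-1}\mathbb Z$ whose value $v$ satisfies*

$$
\langle u,v\rangle\ge\max_{\Gamma\in\mathcal K}\langle u,\Gamma\rangle-C_{r,\kappa}K\rho_q\|u\|_1.
$$

*Proof.* The case $u=0$ is trivial, so assume $\|u\|_1=1$. Put $g=\langle u,f\rangle$, and let $\gamma$ maximize $g(\gamma)$. Linear programming duality gives numbers $\varphi_k(i)$ such that

$$
S(t):=\sum_k\varphi_k(t_k)-g(x_t)\ge0\qquad\text{for all }t\in[p]^K,
$$

with equality on the support $T$ of $\gamma$. Every soft matching $\gamma'$ has the same marginals as $\gamma$, so

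$$
g(\gamma)-g(\gamma')=\sum_t\gamma'_tS(t).\tag{A2}
$$

For $t\in T$, let $g_k(t)$ be the gradient of $g$ in its $k$-th argument at $x_t$. Define

$$
b_k(t,i)=\varphi_k(i)-\varphi_k(t_k)-\langle g_k(t),x_{ki}-x_{kt_k}\rangle+\tfrac12\|x_{ki}-x_{kt_k}\|^2.
$$

Since $\nabla g$ is $1$-Lipschitz and $S(t)=0$, Taylor's inequality gives

$$
S(t')\le\sum_kb_k(t,t'_k)\qquad\text{for all }t\in T,\ t'\in[p]^K.\tag{A3}
$$

Taking $t'$ equal to $t$ outside coordinate $k$ shows that $b_k(t,i)\ge0$.

Now let $t,t'\in T$, and put $d=x_{kt'_k}-x_{kt_k}$ and $e=g_k(t')-g_k(t)$. Then

$$
b_k(t,t'_k)+b_k(t',t_k)=\langle e+d,d\rangle\le\tfrac14\|e+2d\|^2.
$$

Both terms on the left are nonnegative. In the Minty coordinates $z_k(t)=g_k(t)+2x_{kt_k}$, it follows that

$$
b_k(t,t'_k)\le\tfrac14\|z_k(t)-z_k(t')\|^2\qquad\text{for all }t,t'\in T.\tag{A4}
$$

The points $z_k(t)\in\mathbb R^r$ have norm at most $1+2\kappa$. Apply Lemma A1 after translating and scaling them into the unit cube, and set

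$$
D_k(a,i)=q\sum_{t\in T:\,t_k=i}w_k(a,t).
$$

This is a $q$-block. By (A4),

$$
\frac1q\sum_{a,i}D_k(a,i)\,b_k(t^a,i)\le C_{r,\kappa}\rho_q.\tag{A5}
$$

Replace each $D_k$ by a vertex of its transportation polytope that minimizes the left side of (A5). Its entries lie in $p^{-1}\mathbb Z$, because $pD_k$ has integer margins. Using (A3) with $t=t^a$ in the $a$-th term of $\gamma^D$ gives

$$
\sum_t\gamma^D_tS(t)\le\sum_k\frac1q\sum_{a,i}D_k(a,i)\,b_k(t^a,i)\le C_{r,\kappa}K\rho_q.
$$

The claim follows from (A2). $\square$

When $q=p$, the vertices chosen above are permutation matrices. Taking $m=1$ and $u=-1$ proves the upper bound in Corollary 1.

**Lemma A3.** *For every $\Gamma\in\mathcal K$, some $p$-block has value within $C\psi_p$ of $\Gamma$.*

*Proof.* First fix $q$. We approximate $\Gamma$ by an average of values of $q$-blocks, using Blackwell's iteration [19]. Put $u_0=0$. Given $u_j$, let $v_{j+1}$ be the value supplied by Lemma A2 for $u=u_j$, and put $u_{j+1}=u_j+\Gamma-v_{j+1}$. With $\beta=C\rho_q$,

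$$
\|u_{j+1}\|^2\le\|u_j\|^2+2\beta\|u_j\|+4.
$$

Induction gives $\|u_j\|\le\beta j+2\sqrt j$. After $q^2$ steps, the average $\bar v$ of the values therefore satisfies

$$
\|\bar v-\Gamma\|\le\beta+2/q\le C\rho_q.\tag{A6}
$$

By Carathéodory's theorem, $\bar v$ is a convex combination of at most $m+1$ of these values. One of them, say $v$, has weight at least $1/(m+1)$.

Now put $p_0=p$ and $\Gamma_0=\Gamma$. While $p_j>m$, apply this construction to $\Gamma_j$ with $q=q_j:=\lfloor p_j/(m+1)\rfloor$. Retain the block with value $v$, and set

$$
p_{j+1}=p_j-q_j,\qquad \Gamma_{j+1}=\frac{p_j\bar v-q_jv}{p_{j+1}}.
$$

The weight of $v$ is at least $q_j/p_j$, so $\Gamma_{j+1}\in\mathcal K$. Since $q_j\ge p_j/(2m+2)$, the numbers $p_j$ decrease geometrically, and (A6) gives

$$
\|p_j\Gamma_j-q_jv-p_{j+1}\Gamma_{j+1}\|\le Cp_j\rho_{p_j}.
$$

When $p_j\le m$, add a $p_j$-block with all entries equal to $1/p$. Stacking the blocks produces a $p$-block. By telescoping, its value differs from $\Gamma$ by at most

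$$
\frac1p\Big(2m+C\sum_jp_j\rho_{p_j}\Big)\le C\psi_p.\qquad\square
$$

The next lemma adapts the patching of matchings in [17], with an elementary bisection argument.

**Lemma A4.** *Let $v_{ai}\in\mathbb R^m$ have norm at most one, and let $D$ be a $p\times p$ doubly stochastic matrix. Some permutation $\pi$ satisfies*

$$
\Big\|\sum_av_{a\pi(a)}-\sum_{a,i}D(a,i)v_{ai}\Big\|\le C_m\log(2p).
$$

*Proof.* By the theorems of Birkhoff and Carathéodory, the second sum is a convex combination of the sums for at most $m+1$ permutations. It suffices to merge two permutations $\pi,\pi'$ with weights $\lambda,1-\lambda$, and to repeat this at most $m$ times.

List the rows cycle by cycle, in cyclic order, for $\tau=(\pi')^{-1}\circ\pi$. Put $d_a=v_{a\pi(a)}-v_{a\pi'(a)}$. Maintain a partition of the list into intervals and a vector $y\in[0,1]^p$, constant on each interval, such that

$$
\sum_ay_ad_a=\lambda\sum_ad_a.
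$$

Initially there is one interval and $y_a=\lambda$. In each round, halve every interval that has a fractional value and more than one element. Then move the fractional values to a vertex subject to the $m$ equations, so that at most $m$ intervals remain fractional.

After $\lceil\log_2p\rceil$ rounds, the fractional intervals are singletons. Round them arbitrarily, at a cost of at most $2m$. There are at most $N=1+m\lceil\log_2p\rceil$ intervals in all.

Send row $a$ to $\pi(a)$ if $y_a=1$, and to $\pi'(a)$ otherwise. A column is used twice only when $y_a=1$ and $y_{\tau(a)}=0$. This happens only at an interval boundary, or at the end of a cycle that contains such a boundary. There are therefore at most $2N$ collisions. Moving one row from each collision to an unused column gives a permutation, at a further cost of at most $4N$. $\square$

To prove Theorem 1, apply Lemma A3 to $\Gamma=f(\gamma)$. The matrices $D_1,\dots,D_K$ of the resulting $p$-block are doubly stochastic. With all but $D_k$ held fixed,

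$$
pf(\gamma^D)=\sum_{a,i}D_k(a,i)v_{ai},\qquad v_{ai}=\sum_{t:\,t_k=i}f(x_t)\prod_{l\ne k}D_l(a,t_l),
$$

and $\|v_{ai}\|\le1$. Use Lemma A4 to replace $D_1,\dots,D_K$ in turn by permutation matrices. The value changes by at most $Cp^{-1}\log(2p)\le C\psi_p$, which proves the bound.

For the computational claim, the construction solves polynomially many linear programs of polynomial size. Bit lengths do not accumulate. In Lemma A1, all right-hand sides are sums of entries of the original vector $q\gamma$. In Lemma A3, each new target is computed from values of blocks with entries in $p^{-1}\mathbb Z$. In Lemma A4, the right-hand side is fixed throughout each merge. $\square$

### A.2. Proof of Theorem 2

By invariance of $F$, choose the bases so that $\|\widehat{\mathbf Q}_k-\mathbf Q_k\|_F\le\delta$. Let the rows of $\sqrt p\,\widetilde{\mathbf Q}_k$ be the points produced in Step 1. Projection onto $\mathcal B$ does not increase distances to points of $\mathcal B$. Hence $\|\widetilde{\mathbf Q}_k-\mathbf Q_k\|_F\le\delta+1/p$ and $\|\widetilde{\mathbf Q}_k\|\le\kappa$.

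For every soft matching, $\mathbf\Theta_{kl}(\gamma)=\mathbf Q_k^\top D\mathbf Q_l$ with $D$ doubly stochastic, so that $\|D\|\le1$. The criterion $\widetilde F$ computed from the new points therefore satisfies

$$
\sup_\gamma|\widetilde F(\gamma)-F(\gamma)|\le C(\delta+1/p).\tag{A7}
$$

Let $\gamma^*$ attain $F^{\rm soft}$. Its cross-products, computed from the new points, lie in some cube of Step 2. The matching $\pi$ produced for that cube has $\widetilde F(\pi)\le\widetilde F(\gamma^*)+C\psi_p$, by Theorem 1. The output is at most $2/p$ worse under $\widetilde F$. Applying (A7) twice proves the bound. There are $O(p^m)$ cubes, so the running time is polynomial. $\square$

### A.3. Proof of Theorem 3 and the sharpness in Corollary 1

The construction places a small copy of one assignment problem at each point of a grid. Let $\xi_{kj}\in\mathbb R^r$, for $k\in[K]$ and $j\in[s]$, satisfy $\|\xi_{kj}\|\le1$ and $\sum_j\xi_{kj}=0$. For a soft matching $\lambda$ on $[s]^K$, put

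$$
\Delta(\lambda)=\sum_t\lambda_t\sum_{k<l}\|\xi_{kt_k}-\xi_{lt_l}\|^2\le2K^2.
$$

Let $\Delta^{\rm perm}$ be its minimum over matchings.

**Lemma A5.** *Suppose that $p\ge Cs$ and $0<\zeta\le c/s$. There are coefficient matrices satisfying Assumption 1 with $\kappa=4^r$, and a number $\vartheta\ge c\zeta^2p^{-2/r}$, such that:*

*(a) every matching satisfies $F_h(\pi)\ge\vartheta(\Delta^{\rm perm}-C\zeta^2)$;*

*(b) every $\lambda$ yields a soft matching $\gamma$, which is a matching if $\lambda$ is, with $F_h(\gamma)\le\vartheta(\Delta(\lambda)+C\zeta^2)$.*

*For rational $\xi_{kj}$ and $\zeta$, the matrices and $\vartheta$ are rational and computable in time polynomial in $p$ and the input length.*

*Proof. Construction.* Put $c_r=1+\sum_{j=1}^r4^{r-j}\le4^r$. Let $N$ be the largest integer with $c_rs(2N)^r\le p$, and set

$$
G=(2N)^r,\qquad \ell=\frac1{rN},\qquad \eta=\zeta\ell.
$$

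The rows of $\mathbf B_k$ are divided into the following *cells*:

- For each $w\in\ell\{\pm1,\dots,\pm N\}^r$, a grid cell contains the $s$ rows $w+\eta\xi_{kj}$.
- For each $j\in[r]$, an anchor cell contains $4^{r-j}Gs$ copies of $2^{j+1}e_j$, where $e_j$ is the $j$-th coordinate vector.
- One last cell contains the remaining rows, all zero.

Rows from different cells are at distance at least $\ell/2$. Also $Gs\le p\le8^rGs$.

With $\eta=0$, the Gram matrix would be $\Lambda\mathbf I$ for a number $\Lambda\in[4^{r+1}Gs,(4^{r+1}+1)Gs]$. Because $\sum_j\xi_{kj}=0$,

$$
\mathbf I\preceq\Lambda^{-1}\mathbf B_k^\top\mathbf B_k\preceq(1+\eta^2)\mathbf I.\tag{A8}
$$

Each row of $\mathbf Q_k$ thus has norm at most $2^{r+1}\Lambda^{-1/2}\le4^r/\sqrt p$. Define $\vartheta=Gs\eta^2/\Lambda$. It has order $\eta^2$ and is at least $c\zeta^2p^{-2/r}$.

Given a matching, put $\mathbf Z_k=\Lambda^{-1/2}\mathbf P_k\mathbf B_k$, and let $\mathbf\Pi_k$ project onto its column space. Let $d_{kl}^2=r-\|\mathbf\Theta_{kl}\|_F^2$, the sum of the squared sines of the principal angles. By (A8),

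$$
d_{kl}^2\le\|(\mathbf I-\mathbf\Pi_l)\mathbf Z_k\|_F^2\le(1+\eta^2)d_{kl}^2.\tag{A9}
$$

*Part (b).* Use $\lambda$ in every grid cell and the identity matching in the other cells. Inequality (A9) also holds for this soft matching, if $\mathbf Z_k$ is taken to have one row $(p\gamma_t/\Lambda)^{1/2}\mathbf B_k^{[t_k,:]}$ for each tuple $t$. Hence

$$
\sum_{k<l}d_{kl}^2\le\sum_{k<l}\|\mathbf Z_k-\mathbf Z_l\|_F^2=\vartheta\Delta(\lambda).
$$

All angles are $O(\eta)$, and $h(\cos\theta)=\sin^2\theta+O(\theta^4)$ near zero. Since $\eta\le\zeta$, this proves (b).

*Part (a).* Since $h(\cos\theta)\ge\sin^2\theta$, it suffices to treat the Frobenius criterion. We may assume that its value is at most $2K^2\vartheta$, so that $d_{kl}\le C\eta$ for every pair.

Fix $k<l$, and let $y_{ki}$ denote row $i$ of $\mathbf P_k\mathbf B_k$. Write $\mathbf\Pi_l\mathbf Z_k=\mathbf Z_l\mathbf A$. By (A8) and (A9), the singular values of $\mathbf A$ are $1+O(\eta^2)$, and

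$$
\sum_i\|y_{ki}-\mathbf A^\top y_{li}\|^2\le Cp\eta^2.
$$

Anchor cell $j$ has at least $cp$ rows, so some position $i$ satisfies $\|y_{ki}-2^{j+1}\mathbf A^\top e_j\|\le C\eta$. The only rows with norm close to $2^{j+1}$ equal $2^{j+1}e_j$. Thus $\|\mathbf A-\mathbf I\|\le C\eta$, and $\mathbf H:=\mathbf Z_k-\mathbf Z_l$ satisfies $\|\mathbf H\|_F\le C\eta$.

Let $b$ count the positions at which $y_{ki}$ and $y_{li}$ come from different cells. Cell separation gives $b\le Cp\eta^2/\ell^2=C\zeta^2p$. Consider

$$
\Lambda\mathbf Z_l^\top\mathbf H=\sum_iy_{li}(y_{ki}-y_{li})^\top.
$$

By Cauchy–Schwarz, these $b$ positions contribute at most $C\sqrt{bp}\,\eta\le C\zeta\eta p$ in norm. Positions within an anchor cell or the zero cell contribute nothing.

Within grid cell $w$, each term is $\eta w(\xi_{kj}-\xi_{lj'})^\top+O(\eta^2)$. The $\xi$'s of each dataset sum to zero in each cell. Their sum over the positions matched within the cell is therefore the negative of their sum over the cell's other positions. So all within-cell terms together contribute at most $C\eta b+C\eta^2p\le C\zeta\eta p$.

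It follows that $\|\mathbf\Pi_l\mathbf H\|_F\le\|\mathbf Z_l^\top\mathbf H\|_F\le C\zeta\eta$. By (A9),

$$
d_{kl}^2\ge\frac{\|\mathbf H\|_F^2-\|\mathbf\Pi_l\mathbf H\|_F^2}{1+\eta^2}\ge\|\mathbf H\|_F^2-C\zeta^2\eta^2.\tag{A10}
$$

Finally, assign to position $i$ the cost $\sum_{k<l}\|y_{ki}-y_{li}\|^2$. A grid cell matched entirely within itself costs at least $s\eta^2\Delta^{\rm perm}$. A position that mixes cells meets at most $K$ cells and costs at least $\ell^2/4$. For a small enough constant in $\zeta\le c/s$, this is at least $Ks\eta^2\Delta^{\rm perm}$. Every matching therefore satisfies

$$
\sum_i\sum_{k<l}\|y_{ki}-y_{li}\|^2\ge Gs\eta^2\Delta^{\rm perm}.\tag{A11}
$$

Summing (A10) over the pairs and using (A11) proves (a). $\square$

In the first three coordinates of $\mathbb R^r$, put

$$
u_1=(1,-1,0),\quad u_2=(0,1,-1),\quad u_3=(-1,0,1),\quad v=(1,1,1).
$$

Take $\xi_{kj}=(\alpha_{kj}u_k+\beta_{kj}v)/H$ for $k\le3$, with a scale $H$, and $\xi_{kj}=0$ for $k>3$. We have $\langle u_k,u_l\rangle=-1$ for $k\ne l$, and $\langle u_k,v\rangle=0$. Hence

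$$
\Delta(\lambda)=\Delta_0+\frac1{H^2}\sum_t\lambda_t\Big\{\Big(\sum_{k\le3}\alpha_{kt_k}\Big)^2-3\Big(\sum_{k\le3}\beta_{kt_k}\Big)^2\Big\},\tag{A12}
$$

where $\Delta_0$ is determined by the marginals and does not depend on $\lambda$.

*Proof of (i).* Take $s=3$ and $H=6$. For each $k\le3$, let the three pairs $(\alpha,\beta)$ be

$$
(4,0),\qquad(-2,1),\qquad(-2,-1).
$$

Choose one of these three datasets and a sign uniformly at random. Give the chosen dataset $(4,0)$, and give the other two $(-2,\pm1)$ with the chosen sign. Add any further datasets independently. This is a soft matching, and the average in (A12) equals $-12$.

Now consider a matching. If each triple contains exactly one $(4,0)$, its $\beta$-sum is $0$ or $\pm2$. The three sums add to zero, so one of them vanishes and the average is at least $-8$. Otherwise, at least two triples have $\alpha$-sum of absolute value at least $6$, and the average is at least $24-27=-3$.

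The gap in $\Delta$ is thus at least $4/36=1/9$. Lemma A5 with a small constant $\zeta$ proves (i). Comparing (A11) with the soft matching of part (b), and rescaling the points into $\mathcal B$, proves the sharpness in Corollary 1.

*Proof of (ii).* Numerical three-dimensional matching takes three lists $(a_{kj})_{j\le s}$ of positive integers with total $sT$. It asks whether they can be arranged in triples, one entry from each list, so that every triple sums to $T$. It is NP-complete even when the integers are polynomially bounded [20, problem SP16].

Set

$$
\alpha_{kj}=sa_{kj}-\sum_{j'}a_{kj'},\qquad\beta_{kj}=0,\qquad H=1+2\max_{k,j}|\alpha_{kj}|.
$$

The $\alpha$-sum of a triple is $s(\sum_ka_{kt_k}-T)$. By (A12), $\Delta^{\rm perm}=\Delta_0$ for a yes-instance, and $\Delta^{\rm perm}\ge\Delta_0+H^{-2}$ for a no-instance.

Apply Lemma A5 with $\zeta=c/(sH)$ for a small rational constant $c$. In the yes case, $F^{\rm perm}\le\vartheta(\Delta_0+H^{-2}/4)$. In the no case, every matching has value at least $\vartheta(\Delta_0+3H^{-2}/4)$. These computable thresholds differ by at least

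$$
c(sH)^{-4}p^{-2/r}.\tag{A13}
$$

Choose $p$ to be a sufficiently large fixed polynomial in $sH$. A matching with regret $O(p^{-2/r-\epsilon})$ then decides the instance, which proves (ii).

*Proof of (iii).* The exponential time hypothesis excludes $2^{o(\nu)}$-time algorithms for 3-SAT with $\nu$ variables. The reductions above turn such a formula into an instance with $sH\le\nu^{C_0}$, for a constant $C_0$. Take $p=2^{\lceil\sqrt\nu\rceil}$. Then (A13) is at least $cp^{-2/r}(\log p)^{-8C_0}$. For $A>8C_0$, an algorithm as in (iii) would decide the formula in time $2^{O(\sqrt\nu)}$. $\square$

### A.4. Proof of Theorem 4

*Upper bounds.* The regret is bounded, so we may assume that $n$ exceeds a large constant. By the Gaussian singular value bounds [21], with probability at least $1-Ce^{-cn}$,

$$
\sigma_r(\mathbf W)\ge\sqrt n/2,\qquad\max_k\|\mathbf E_k\|\le3\sqrt p.
$$

Let $\widehat{\mathbf Q}_k$ contain the leading $r$ left singular vectors of $\mathbf Y_k$. Since $\sigma_{r+1}(\mathbf Y_k)\le\|\mathbf E_k\|$,

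$$
\sqrt p\,\sigma_r(\mathbf W)\,\|(\mathbf I-\widehat{\mathbf Q}_k\widehat{\mathbf Q}_k^\top)\mathbf Q_k\|\le2\|\mathbf E_k\|.
$$

On the event above, this gives $\delta\le Cn^{-1/2}$. The bound is unaffected by computing to polynomially many digits. Theorem 2 now proves (ii). By (A7), minimizing $\widetilde F$ over all matchings proves the upper bound in (i).

*Lower bound in (i).* Split $[p]$ into $r$ equal sets $I_1,\dots,I_r$, and split each set into pairs. Assign signs $\chi_j$ that are opposite within each pair, independently and uniformly across pairs. Put $\nu=(2rn)^{-1/2}$ and $a=(1-\nu^2)^{1/2}\ge\nu$.

Column $b$ of $\mathbf Q_1$ has entries $\sqrt{r/p}\,(a+\nu\chi_j)$ on $I_b$. For $k\ge2$, column $b$ of $\mathbf Q_k$ equals $\sqrt{2r/p}$ on a fixed half of $I_b$. All other entries vanish. These matrices have orthonormal columns and satisfy Assumption 1.

Fix a matching and $l\ge2$. Let $A_b$ be the set of rows of $\mathbf Q_1$ matched to the support of column $b$ of $\mathbf Q_l$, and let $\bar\chi_b$ be their mean sign. The matrix $\mathbf\Theta_{1l}$ is nonnegative, with column sums $(a+\nu\bar\chi_b)/\sqrt2$. Hence

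$$
\|\mathbf\Theta_{1l}\|_F^2\le\frac12\sum_b(a+\nu\bar\chi_b)^2\le\frac r2(a+\nu)^2.
$$

Equality holds throughout when each $A_b$ consists of the rows of $I_b$ with positive sign. Using this matching for every $l\ge2$ optimizes all pairs at once. Keeping only the loss on the pair $(1,2)$ gives

$$
R(\pi)\ge a\nu\sum_b(1-\bar\chi_b)=\frac{2ra\nu}p\,\#\{j:\hat\chi_j\ne\chi_j\},
$$

where $\hat\chi_j=1$ on $\bigcup_bA_b$ and $\hat\chi_j=-1$ elsewhere.

Reveal $\mathbf W$ and the signs of all pairs except one in $I_b$. The two remaining laws of the data are Gaussian with identity covariance. The squared distance between their means is $8r\nu^2\|\mathbf W^{[b,:]}\|^2$, which is at most $8$ with probability at least $1/2$. Every estimator therefore gets each sign wrong with probability at least a positive absolute constant. It follows that $\mathbb E R(\hat\pi)\ge cn^{-1/2}$.

*Proof of (iii).* Given the matrices in the proof of Theorem 3(ii), one can simulate the rounded data from (2) in polynomial time, to within $0.01$ in total variation. Run the supposed estimator on these data. For a sufficiently large polynomial $p$, Markov's inequality shows that its regret is less than half of (A13) with probability at least $0.9$. Comparing its criterion value with the two thresholds decides numerical three-dimensional matching with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
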